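# SIMPLY CONSTRAINED REFORMULATIONS OF CONIC KKT SYSTEMS: EXACTNESS VERSUS ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping the multipliers nonnegative is known to remove the spurious stationary points of the Fischer–Burmeister merit function for the KKT system of a strongly monotone variational inequality. We ask for which cones the same can be achieved. We consider functions $\frac12\|L\|^2+\psi(g(x),z)$, minimized over multipliers $z$ in the dual of a proper cone $K$. A continuous $\psi$ is called exact if it produces no spurious local minimizer on any strongly monotone problem. We prove that an exact $\psi$ comparable to the squared natural residual exists if and only if $K$ is polyhedral. For every $K$ we determine, up to constants on bounded sets, the largest exact $\psi$ with a locally Lipschitzian square root. On nonpolyhedral symmetric cones, the Fischer–Burmeister merit function is not exact, and an exact $\psi$ lying between the powers $\alpha$ and $\beta$ of the natural residual must have $\alpha/\beta\ge 3/2$. This ratio is attained by an explicit continuously differentiable function.

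**Key words.** KKT conditions, variational inequalities, merit functions, error bounds, symmetric cones, Goldstein modulus.

**AMS subject classification.** 90C33, 90C30, 90C22.

## 1 Introduction

Let $K\subset\mathbb R^m$ be a proper cone, i.e., a closed, convex and pointed cone with nonempty interior, and let $K^*$ be its dual. Given a $C^1$ mapping $F:\mathbb R^n\to\mathbb R^n$ and a $C^2$ mapping $g:\mathbb R^n\to\mathbb R^m$, put

$$L(x,z):=F(x)-\nabla g(x)z,\qquad \mathcal N:=\{(a,b)\in K\times K^*\,|\,a^Tb=0\}.$$

We study the Karush-Kuhn-Tucker (KKT) system

$$L(x,z)=0,\qquad (g(x),z)\in\mathcal N. \tag{1}$$

Under a constraint qualification, it describes the solutions of the variational inequality for $F$ over $\{x\,|\,g(x)\in K\}$. For $F=\nabla f$, it gives the first order conditions of a conic program. Equality constraints are left out for brevity. We speak of a *strongly monotone problem* if $F$ is strongly monotone, $z^Tg$ is concave for each $z\in K^*$, and $g(x)\in\operatorname{int}K$ for some $x$.

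Let $\psi\ge0$ vanish precisely on $\mathcal N$. Then the solutions of (1) are the zeros of the objective of

$$\min\ \Psi(x,z):=\tfrac12\|L(x,z)\|^2+\psi(g(x),z)\quad\text{s.t.}\quad z\in K^*. \tag{2}$$

For $K=\mathbb R^m_+$ the usual choice comes from the Fischer–Burmeister function [8],

$$\psi_{FB}(a,b):=\tfrac12\|(a^2+b^2)^{1/2}-a-b\|^2. \tag{3}$$

The unconstrained minimization of the resulting $\Psi$ was investigated in [5]. Facchinei, Fischer, Kanzow and Peng [6] pointed out that negative multipliers can produce stationary points which do not solve (1), and therefore proposed (2); see also [12]. Their reformulation combines two properties. First, for a strongly monotone problem, all its stationary points solve (1) [6, Corollary 3.2]. Second, $\sqrt\Psi$ is a locally Lipschitzian error bound near each strongly regular solution [6, Propositions 2.3 and 2.6]. Their proof of fast local convergence rests on this bound.

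Formula (3) also makes sense on semidefinite and second-order cones. There it remains differentiable and has no spurious stationary points for monotone complementarity problems [17, 4], and its square root is comparable to the natural residual [3]. One might thus expect the results of [6] to carry over. Bound constrained reformulations with additional variables are available for polyhedral and second-order cones [2, 1], but we know of no study of the following question: *for which cones is there any $\psi$ with both properties?*

The difficulty can be seen on the cone of positive semidefinite $2\times2$ matrices. For small $t>0$, let

$$a=\begin{pmatrix}1&t\\t&t^2\end{pmatrix},\qquad b=\begin{pmatrix}0&0\\0&t^2\end{pmatrix},\qquad \lambda=\begin{pmatrix}1&0\\0&0\end{pmatrix}. \tag{4}$$

The distance of $(a,b)$ to $\mathcal N$ is $O(t^3)$. Although $\lambda$ is complementary to $b$, the distance of $(a+\lambda,b)$ to $\mathcal N$ has the larger order $t^2$. We will see that any such increase of $\psi$ can be turned into a spurious local minimizer of (2).

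Call $\psi$ *exact* if (2) has no spurious local minimizer for any strongly monotone problem, and let $d$ denote the distance to $\mathcal N$. Our main results are as follows.

- A continuous exact $\psi$ comparable to $d^2$ exists if and only if $K$ is polyhedral (Theorem 4.4). Relaxing the constraint $z\in K^*$ is no remedy (Proposition 3.3).
- For every proper cone there is a largest exact $\psi$ with a locally Lipschitzian square root, up to constants on bounded sets (Theorem 4.3).
- On nonpolyhedral symmetric cones, $\psi_{FB}$ is not exact. Moreover, no exact $\psi$ with a locally Lipschitzian square root has the second property above (Theorem 5.1 and Corollary 5.2).
- On these cones, local bounds $c\,d^\alpha\le\psi\le C\,d^\beta$ for an exact $\psi$ force $\alpha/\beta\ge3/2$. An explicit $C^1$ function has $(\alpha,\beta)=(3,2)$ and satisfies the conic version of the stationarity theorem of [6] (Theorems 5.1 and 5.3).

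The negative results concern the form (2), with $\psi$ depending on the cone only. They do not exclude reformulations that modify $L$ or add variables.

Section 2 collects background material. Section 3 derives necessary conditions for exactness. General cones are treated in Section 4, and symmetric cones in Section 5.

**Notation.** We write $w=(x,z)$. The symbol $\nabla$ stands for the transposed Jacobian, $\Pi_K$ for the projection onto $K$, and $b^\perp$ for the orthogonal complement of $b$. Norms are Euclidean. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2 Preliminaries

We first fix the terminology used in the introduction.

**Definition 2.1** *A* merit function *is a continuous function $\psi:\mathbb R^m\times K^*\to[0,\infty)$ whose zero set is $\mathcal N$. It is* exact *if, for every $n$ and every strongly monotone problem, each local minimizer of (2) solves (1).*

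For a strongly monotone problem and $z\in K^*$, the matrix $\nabla_xL(w)=\nabla F(x)-\nabla^2(z^Tg)(x)$ is positive definite.

By Moreau's decomposition, each $\xi\in\mathbb R^m$ equals $a-b$ for exactly one pair $(a,b)\in\mathcal N$, namely $a=\Pi_K(\xi)$, $b=\Pi_{K^*}(-\xi)$. The *natural residual* is

$$R(a,b):=a-\Pi_K(a-b)=b-\Pi_{K^*}(b-a).$$

It vanishes on $\mathcal N$, it is nonexpansive in each argument, and $(a-R,b-R)\in\mathcal N$. Hence the positively homogeneous function $d(a,b):=\operatorname{dist}((a,b),\mathcal N)$ satisfies

$$\|R\|/\sqrt2\le d\le\sqrt2\,\|R\|. \tag{5}$$

When $K$ is called *symmetric*, we mean that it is the cone of squares of a Euclidean Jordan algebra on $\mathbb R^m$, with product $\circ$, unit $e$, rank $r$ and $a^Tb=\operatorname{tr}(a\circ b)$. Then $K=K^*$, and $(a\circ b)^Ty=a^T(b\circ y)$. The following facts can be found in [7, Chapters III and IV].

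**Proposition 2.2** *Let $K$ be symmetric.*

*(a) Each $a$ has a spectral decomposition $a=\sum_{i=1}^r\alpha_ie_i$, where the $e_i\in K$ are orthonormal idempotents with sum $e$ and $e_i\circ e_j=0$ for $i\ne j$. Moreover, $\Pi_K(a)=\sum_i\max\{\alpha_i,0\}e_i$.*

*(b) For an idempotent $E$, each $b$ splits orthogonally as $b=b_1+b_{1/2}+b_0$ with $E\circ b_j=jb_j$. If $b\in K$, then $b_0\in K$.*

*(c) If $K$ is not polyhedral, the algebra contains a subalgebra which is isometrically isomorphic to the real symmetric $2\times2$ matrices.*

The subalgebra in (c) is spanned by two idempotents $e_1,e_2$ of a Jordan frame and a nonzero element of their joint Peirce space. It is invariant under $\Pi_K$, and we write its elements as matrices. Applying (a) to $b$, we also see that

$$y^Tb=0\iff y^Tb^2=0\qquad(y,b\in K). \tag{6}$$

## 3 Necessary Conditions for Exactness

The next theorem shows that an increase of $\psi$ along a direction complementary to $b$ creates a barrier for (2), even for a convex program with an affine constraint.

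**Theorem 3.1** *Let $\psi$ be a merit function. Let $a\in\mathbb R^m$, $b\in K^*$, $\lambda\in K\cap b^\perp$, and suppose that*

$$\psi(a,b)<\gamma_0<\gamma_1<\psi(a+\lambda,b).$$

*Then there are an analytic, strongly convex $f:\mathbb R^m\to\mathbb R$, an affine bijection $g$, and a compact set $Q\subset\mathbb R^m\times K^*$ such that, for $F=\nabla f$,*

*(a) $Q$ contains no solution of (1);*

*(b) $\Psi=\gamma_0$ at some point of $Q$;*

*(c) $\Psi>\gamma_1$ on the boundary of $Q$ relative to $\mathbb R^m\times K^*$.*

**Proof.** Put $\tau:=\|\lambda\|$ and $v:=\lambda/\tau$, and write $\xi\in\mathbb R^m$ as $\xi=sv+u$ with $u\perp v$. By continuity, there is $\rho>0$ with

$$\psi(a+\lambda+u,z)>\gamma_1\qquad(\|u\|\le\rho,\ z\in K^*,\ \|z-b\|\le\rho). \tag{7}$$

Let $\varepsilon:=\sqrt{2(\gamma_0-\psi(a,b))}$, $\Gamma:=\sqrt{2\gamma_1}$ and $\mu:=\varepsilon\exp(-\tau)/(2\tau)$. Choose $B,S>0$ with

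$$\tfrac\varepsilon2\exp(B\rho^2-\tau)>\Gamma,\qquad \tfrac\varepsilon2\exp(S)>\Gamma. \tag{8}$$

The function

$$W(\xi):=\tfrac\mu2\|\xi\|^2+\varepsilon\exp(B\|u\|^2-s)$$

is analytic and strongly convex, and $\nabla W(0)=-\varepsilon v$. Let $Y$ be the cylinder given by $-S\le s\le\tau$ and $\|u\|\le\rho$. Take $\kappa$ with $\kappa\rho>\Gamma+\max_Y\|\nabla W\|$, and define

$$f(x):=\kappa b^Tx+\kappa^{-1}W(\kappa x),\qquad g(x):=a+\kappa x,$$

$$Q:=\{(x,z)\,|\,\kappa x\in Y,\ z\in K^*,\ \|z-b\|\le\rho\}.$$

With $\xi=\kappa x$, we have $L(x,z)=\nabla W(\xi)+\kappa(b-z)$. Thus $\Psi(0,b)=\varepsilon^2/2+\psi(a,b)=\gamma_0$, which is (b).

On $Q$ we have $v^Tb=0$, $v^Tz\ge0$ and $\mu s\le\frac\varepsilon2\exp(-\tau)\le\frac\varepsilon2\exp(B\|u\|^2-s)$. Therefore

$$\|L\|\ge-v^TL\ge\varepsilon\exp(B\|u\|^2-s)-\mu s\ge\tfrac\varepsilon2\exp(B\|u\|^2-s)>0. \tag{9}$$

This proves (a). At a relative boundary point of $Q$, one of three cases occurs.

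1) $s=\tau$. Then $\Psi>\gamma_1$ by (7).

2) $s=-S$ or $\|u\|=\rho$. Then $\|L\|>\Gamma$ by (8) and (9).

3) $\|z-b\|=\rho$. Then $\|L\|>\Gamma$ by the choice of $\kappa$.

Since $\Gamma^2/2=\gamma_1$, statement (c) follows. □

Any minimizer of $\Psi$ over $Q$ is a local minimizer of (2) which does not solve (1). This gives the following condition.

**Corollary 3.2** *Every exact merit function satisfies*

$$\psi(a+\lambda,b)\le\psi(a,b)\qquad(a\in\mathbb R^m,\ b\in K^*,\ \lambda\in K\cap b^\perp). \tag{10}$$

Condition (10) is caused by the constraint in (2), so one could try to relax that constraint. The next result rules this out for every choice of $\psi$. It extends the introductory example of [6].

**Proposition 3.3** *Let $Z$ be a closed set which strictly contains $K^*$, and let $\psi:\mathbb R^m\times Z\to[0,\infty)$ be continuous. Then there is a strongly monotone problem for which $\Psi$ has a local minimizer over $\mathbb R^n\times Z$ with $L\ne0$.*

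**Proof.** Choose $b\in Z\setminus K^*$, $v\in K$ with $v^Tb=-1$, and $a\in\operatorname{int}K$. Put $\Gamma:=\sqrt{1+2\psi(a,b)}$ and $x=(s,u)\in\mathbb R\times\mathbb R^m$. Let $W$ be a smooth function with compact support which equals $s+(\Gamma+1)(s^3/3+s\|u\|^2)$ on the unit ball. Fix $\nu>\max\|\nabla^2W\|$ and $\rho:=1/(2\nu\|v\|)$. For $\kappa>0$, the data

$$F(x):=\kappa(0,b)+\nu x+\nabla W(x),\qquad g(x):=a+\kappa u-\tfrac\nu2\|x\|^2v$$

form a strongly monotone problem, and

$$L(x,z)=\nabla W(x)-\kappa(0,z-b)+\nu\,\big(v^T(z-b)\big)\,x.$$

Let $Q:=\{(x,z)\,|\,\|x\|\le1,\ z\in Z,\ \|z-b\|\le\rho\}$. On $Q$, the first component of $L$ is at least $\frac12+(\Gamma+1)\|x\|^2$. Hence $L\neq0$ on $Q$, and $\|L\|>\Gamma$ if $\|x\|=1$. For large $\kappa$, we also have $\|L\|>\Gamma$ if $\|z-b\|=\rho$. Since $\Psi(0,b)=\Gamma^2/2$, the minimum of $\Psi$ over $Q$ is attained in the interior of $Q$ relative to $\mathbb R^n\times Z$. □

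## 4 Exact Merit Functions for General Cones

We now show that (10) is essentially the only restriction on the size of an exact merit function with a locally Lipschitzian square root. We begin with a sufficient condition, whose proof adapts the sign argument of [6, Theorem 3.1]. It uses the weight

$$\omega(s):=3+\arctan s\in(1,5),$$

which serves to make one inequality strict, and the cone

$$\mathcal C(w):=\{v\in\mathbb R^n\,|\,-\nabla g(x)^Tv\in K\cap z^\perp\}.$$

For $K=\mathbb R^m_+$, this is the cone used in [6].

**Lemma 4.1** *Let $\theta:\mathbb R^m\times\mathbb R^m\to[0,\infty)$ be $C^1$, and let $w=(x,z)$ be a stationary point of (2) with $\psi(a,b)=\omega(a^Tb)\theta(a,b)$. Suppose that, at $(a,b):=(g(x),z)$, the vectors $p:=\nabla_a\theta$ and $q:=\nabla_b\theta$ satisfy*

*(P1) $\lambda^Tp\le0$ for all $\lambda\in K\cap b^\perp$;*

*(P2) $p^Tq\ge0$;*

*(P3) $a^Tp+b^Tq\ge2\theta$.*

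*If $\nabla_xL(w)$ is positive semidefinite on $\mathbb R^n$ and positive definite on $\mathcal C(w)$, then $\theta(a,b)=0$ and $L(w)=0$.*

**Proof.** Put $s:=a^Tb$ and $\eta:=\theta\,\omega'(s)/\omega(s)$. The partial gradients of $\psi$ are $\tilde p=\omega(s)(p+\eta b)$ and $\tilde q=\omega(s)(q+\eta a)$. Stationarity means that

$$\nabla_xL(w)L+\nabla g(x)\tilde p=0,\qquad \lambda:=\tilde q-\nabla g(x)^TL\in K\cap b^\perp.$$

Multiplying the first equation by $L^T$ and using (P1), we get

$$L^T\nabla_xL(w)L+\tilde p^T\tilde q=\lambda^T\tilde p\le0. \tag{11}$$

Since $|s\omega'(s)|\le\frac12$ and $\omega>1$, we have $\eta s\ge-\theta/2$. By (P2) and (P3),

$$\tilde p^T\tilde q/\omega(s)^2=p^Tq+\eta(a^Tp+b^Tq)+\eta^2s\ge\tfrac32\eta\theta.$$

The right-hand side is positive if $\theta(a,b)>0$, which would contradict (11). So $\theta(a,b)=0$. Then $(a,b)$ minimizes $\theta$, and $\tilde p=\tilde q=0$. Hence $L\in\mathcal C(w)$, and (11) yields $L=0$. □

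For $a\in\mathbb R^m$ and $b\in K^*$, define $D(a,b)\ge0$ by

$$D(a,b)^2:=\inf\Big\{\Big\|a-\sum_{j=1}^ka_j\Big\|^2+\sum_{j=1}^k\|b-b_j\|^2\ \Big|\ k\ge1,\ (a_j,b_j)\in\mathcal N\Big\}. \tag{12}$$

Restricting to $k=1$ would give $d^2$. The vectors $-a_j$ are normal to $K^*$ at the points $b_j$ near $b$. Up to constants, $D$ is therefore the Goldstein modulus of Kong and Lewis [13], based on [10], applied formally at $b$ to the sum of the linear function $y\mapsto a^Ty$ and the indicator function of $K^*$.

**Lemma 4.2** *The infimum in (12) is attained with $k=m$. The function $D$ is Lipschitzian, satisfies $D\le d$, and vanishes precisely on $\mathcal N$.*

**Proof.** By Carathéodory's theorem, $\sum_ja_j$ is a nonnegative combination of at most $m$ of the $a_j$. Rescale these and drop the other pairs. This does not increase the value in (12), and pairs $(0,b)$ can be added at no cost. So we may take $k=m$. As $K$ is pointed,

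$$\sum_j\|a_j\|\le C\Big\|\sum_ja_j\Big\|. \tag{13}$$

Thus minimizing sequences are bounded, and the infimum is attained. As an infimum of $\sqrt m$-Lipschitzian functions, $D$ is Lipschitzian. Clearly $D\le d$. If $D(a,b)=0$, then all $b_j$ equal $b$, so that $a=\sum_ja_j\in K\cap b^\perp$. □

**Theorem 4.3** *Let $K$ be a proper cone.*

*(a) The merit function $\psi_K(a,b):=\omega(a^Tb)D(a,b)^2$ is exact, and $\sqrt{\psi_K}$ is locally Lipschitzian.*

*(b) If $\psi$ is an exact merit function and $\sqrt\psi$ is locally Lipschitzian, then each bounded subset of $\mathbb R^m\times K^*$ admits a constant $C$ with $\psi\le C\psi_K$ on it.*

**Proof.** Given $(a,b)$, let $(a_j,b_j)$, $j=1,\dots,m$, be optimal in (12), and put

$$v:=a-\sum_ja_j,\qquad u_j:=b-b_j.$$

(a) The Lipschitz property follows from Lemma 4.2. Let $w$ be a local minimizer of (2) for a strongly monotone problem, and take $(a,b)=(g(x),z)$. The function

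$$\theta(a',b'):=\Big\|a'-\sum_ja_j\Big\|^2+\sum_j\|b'-b_j\|^2$$

majorizes $D^2$ and agrees with it at $(a,b)$. So $w$ remains a local minimizer when $D^2$ is replaced by $\theta$. By Lemma 4.1, it suffices to check (P1)–(P3) for $p=2v$ and $q=2\sum_ju_j$.

If $\lambda\in K\cap b^\perp$ and $t>0$, we may append the pair $(t\lambda,b)$ in (12). Hence $\|v-t\lambda\|\ge\|v\|$ for all $t>0$, which gives (P1).

We may also multiply any $a_j$ or $b_j$ by a positive number. Optimality therefore gives $v^Ta_j=u_j^Tb_j=0$, and (P3) holds with equality.

For (P2), we show that $v^Tu_j\ge0$ for each $j$. This is an instance of [14, Theorem 2.1], but a direct proof is short. For $t>0$, Moreau's decomposition provides a pair $(a_j+\alpha,b_j+\beta)\in\mathcal N$ with $\alpha-\beta=t(v-u_j)$. Since $(a_j,b_j)\in\mathcal N$ as well,

$$\alpha^T\beta=-(a_j+\alpha)^Tb_j-a_j^T(b_j+\beta)\le0.$$

Consequently, $\|\alpha+\beta\|^2$ and $\|\alpha\|^2+\|\beta\|^2$ are both at most $t^2\|v-u_j\|^2$. The new pair cannot improve on $(a_j,b_j)$ in (12), so that

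$$\begin{aligned}t^2\|v-u_j\|^2&\ge2(v^T\alpha+u_j^T\beta)\\&=(v-u_j)^T(\alpha-\beta)+(v+u_j)^T(\alpha+\beta)\\&\ge t\,\|v-u_j\|\,\big(\|v-u_j\|-\|v+u_j\|\big).\end{aligned}$$

Dividing by $t$ and letting $t\to0$, we obtain $\|v-u_j\|\le\|v+u_j\|$, i.e., $v^Tu_j\ge0$.

(b) Let $(a,b)$ range over a bounded set. By $D(a,b)\le\|a\|$ and (13), all points used below lie in a fixed bounded set. Let $\ell$ be a Lipschitz constant of $\sigma:=\sqrt\psi$ on that set. Put $s_0:=0$ and $s_j:=a_1+\dots+a_j$. Since $a_j\in K\cap b_j^\perp$, Corollary 3.2 gives

$$\sigma(s_j,b)\le\sigma(s_j,b_j)+\ell\|u_j\|\le\sigma(s_{j-1},b_j)+\ell\|u_j\|\le\sigma(s_{j-1},b)+2\ell\|u_j\|.$$

As $\sigma(0,b)=0$, it follows that

$$\sigma(a,b)\le\ell\|v\|+2\ell\sum_j\|u_j\|\le2\ell\sqrt{m+1}\,D(a,b).\qquad\square$$

We can now characterize the cones on which exactness is compatible with the growth of the natural residual. No Lipschitz assumption is needed here.

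**Theorem 4.4** *For a proper cone $K$, the following statements are equivalent:*

*(a) $K$ is polyhedral.*

*(b) Some exact merit function satisfies $c\,d^2\le\psi\le C\,d^2$ on $\mathbb R^m\times K^*$.*

*(c) Some exact merit function satisfies these bounds near the origin.*

**Proof.** (a) ⇒ (b). By Theorem 4.3 and Lemma 4.2, it suffices to show that $d\le CD$. We keep the notation of the previous proof. Each $b_j$ lies in the face $G_j:=K^*\cap a_j^\perp$. Hoffman's error bound [11] yields a point $b'\in\bigcap_jG_j$ with

$$\|b-b'\|\le C\sum_j\operatorname{dist}(b,G_j)\le C\sum_j\|u_j\|.$$

The constant is uniform because $K^*$ has finitely many faces. Since $(\sum_ja_j,b')\in\mathcal N$, we get $d(a,b)\le\|v\|+\|b-b'\|\le CD(a,b)$.

(b) ⇒ (c) is obvious.

(c) ⇒ (a). Apply Corollary 3.2 to small multiples of $a$, $b$ and $\lambda$. As $d$ is homogeneous, there is a constant $N$ with

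$$d(a+\lambda,b)\le N\,d(a,b)\qquad(a\in\mathbb R^m,\ b\in K^*,\ \lambda\in K\cap b^\perp). \tag{14}$$

Let $b\neq b'$ be unit vectors spanning exposed rays of $K^*$. Choose $\lambda,\lambda'\in K$ with $K^*\cap\lambda^\perp=\mathbb R_+b$ and $K^*\cap\lambda'^\perp=\mathbb R_+b'$. No nonzero element of $K^*$ is orthogonal to $\lambda+\lambda'$, so $\lambda+\lambda'\in\operatorname{int}K$.

Take $t$ so large that $t(\lambda+\lambda')$ has distance at least $1$ from the boundary of $K$. A pair in $\mathcal N$ has either its first component on that boundary or its second component equal to zero. Hence, by (14),

$$1\le d(t\lambda'+t\lambda,b)\le N\,d(t\lambda',b)\le N\|b-b'\|.$$

So $K^*$ has only finitely many exposed rays. A proper cone is the closed convex hull of its exposed rays [16, Corollary 18.7.1]. Thus $K^*$, and with it $K$, is polyhedral. □

The proof shows that (14) fails for every $N$ if $K$ is not polyhedral. For $\psi=d^2$, the ratio $\gamma_1/\gamma_0$ in Theorem 3.1 can then be made arbitrarily large. So for each $N$ there is a single strongly convex program on which *every* continuous function between $\Psi$ and $N\Psi$ has a spurious local minimizer. In particular, other fixed weights or norms in (2) do not help.

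We do not claim that the function in (b) can be taken differentiable. For a polyhedral cone, a differentiable reformulation is obtained from [6] by using one multiplier for each facet.

## 5 Symmetric Cones

In this section $K$ is symmetric. Apart from the orthants, these cones are nonpolyhedral. Examples are the second-order cones in dimension at least three and the semidefinite cones of order at least two. We first show how much growth must be lost, and then give a differentiable function which loses no more.

### 5.1 Loss of the Lipschitzian Error Bound

**Theorem 5.1** *Let $K$ be a nonpolyhedral symmetric cone, and let $\psi$ be an exact merit function.*

*(a) If $c\,d^\alpha\le\psi\le C\,d^\beta$ near the origin, with $\alpha,\beta>0$, then $\alpha/\beta\ge3/2$.*

*(b) Suppose that $\sqrt\psi$ is locally Lipschitzian. Let $F(x)=x-e_1$ and $g(x)=x$, where $e_1=\operatorname{diag}(1,0)$ in the subalgebra of Proposition 2.2 (c). Then $w^*=(e_1,0)$ is the unique solution of (1) and is strongly regular in the sense of [15]. Nevertheless, there are points $w(t)\ne w^*$, feasible for (2) and converging to $w^*$, with*

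$$\sqrt{\Psi(w(t))}=O(\|w(t)-w^*\|^{3/2}).$$

**Proof.** For $0<t\le1$, let

$$a_\pm:=\begin{pmatrix}1&\pm t\\\pm t&t^2\end{pmatrix},\qquad b_\pm:=t^2\begin{pmatrix}t^2&\mp t\\\mp t&1\end{pmatrix}.$$

Then $(a_+,b_+)$ and $(a_-,b_-)$ belong to $\mathcal N$. Take $a=a_+$, $b$ and $\lambda=e_1$ from (4). We have $\|b-b_\pm\|\le\sqrt3\,t^3$.

(a) The last estimate gives $d(a,b)\le\sqrt3\,t^3$. The matrix $a+\lambda$ has determinant $t^2$ and trace at most $3$, so both its eigenvalues are at least $t^2/3$. The residual $R=R(a+\lambda,b)$ lies in the subalgebra, and $(a+\lambda-R,b-R)\in\mathcal N$. Hence either the $2\times2$ matrix $a+\lambda-R$ is singular, or $R=b$. In both cases $\|R\|\ge t^2/3$, and (5) gives $d(a+\lambda,b)\ge t^2/(3\sqrt2)$.

Multiply $a$, $b$ and $\lambda$ by a fixed small number and apply Corollary 3.2. We obtain $t^{2\alpha}\le Ct^{3\beta}$ for all $t\in(0,1]$, whence $2\alpha\ge3\beta$.

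(b) The perturbed system $x-e_1-z=\delta_1$, $(x+\delta_2,z)\in\mathcal N$ has the unique solution

$$z=\Pi_K(-e_1-\delta_1-\delta_2),\qquad x=e_1+z+\delta_1.$$

It depends Lipschitz continuously on $(\delta_1,\delta_2)$, so $w^*$ is strongly regular. Let $w(t):=(e_1+b,b)$. Then $L(w(t))=0$ and $\|w(t)-w^*\|=\sqrt2\,t^2$. Since $e_1+b=\frac12a_++\frac12a_-$, the pairs $(\frac12a_\pm,b_\pm)$ in (12) show that $D(e_1+b,b)^2\le6t^6$. By Theorem 4.3 (b), $\Psi(w(t))=O(t^6)$. □

Thus, for a locally Lipschitzian residual, the conclusions of Corollary 3.2 and of Propositions 2.3 and 2.6 (b) in [6] cannot all hold on these cones. The error bound already fails for the problem of projecting a boundary point onto $K$.

On every symmetric cone, $c\|R\|^2\le\psi_{FB}\le C\|R\|^2$ by [3]. Together with (5) and Theorem 5.1 (a), this gives the following result.

**Corollary 5.2** *On a nonpolyhedral symmetric cone, $\psi_{FB}$ is not exact. Problem (2) with $\psi=\psi_{FB}$ has a spurious local minimizer for some strongly convex program with an affine conic constraint.*

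If only a spurious *stationary* point is wanted, one variable suffices. Consider a second-order or semidefinite cone as in Corollary 5.2, where $\psi_{FB}$ is differentiable [4, 17]. For small $t$, the triple (4) violates (10). By continuity and the mean value theorem, there is $a'\in\operatorname{int}K$ such that the partial gradients $p,q$ of $\psi_{FB}$ at $(a',b)$ satisfy $\lambda^Tp>0$. Put $v:=\kappa\lambda-q$, with $\kappa>0$ so large that $v^Tp>0$, and let

$$F(x):=(v^Tp)\,x+v^Tb-1,\qquad g(x):=a'+xv\qquad(x\in\mathbb R).$$

At $(0,b)$ we find $L=-1$, $\nabla_x\Psi=0$ and $\nabla_z\Psi=\kappa\lambda\in K\cap b^\perp$.

### 5.2 A Differentiable Reformulation

Define

$$\theta(a,b):=\|a\|^2-\|\Pi_K(a-b^2)\|^2,\qquad \psi_S(a,b):=\omega(a^Tb)\,\theta(a,b).$$

The function $\theta$ is twice the regularized gap function of Fukushima [9], evaluated at $(a,b^2)$ instead of $(a,b)$. The gap function itself lies locally between multiples of $d^2$ and $d$. Squaring the multiplier lowers this ratio of exponents from $2$ to the optimal value $3/2$.

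**Theorem 5.3** *Let $K$ be a symmetric cone. Then $\psi_S$ is a merit function with a locally Lipschitzian gradient, and the following statements hold:*

*(a) Let $w$ be a stationary point of (2) with $\psi=\psi_S$. If $\nabla_xL(w)$ is positive semidefinite on $\mathbb R^n$ and positive definite on $\mathcal C(w)$, then $w$ solves (1). In particular, $\psi_S$ is exact.*

*(b) On each bounded subset of $\mathbb R^m\times K$, we have $c\,d^3\le\psi_S\le C\,d^2$.*

*(c) If $(a^*,b^*)\in\mathcal N$ and $a^*+b^*\in\operatorname{int}K$, then $\psi_S\ge c\,d^2$ near $(a^*,b^*)$ in $\mathbb R^m\times K$.*

**Proof.** Put $A:=\Pi_K(a-b^2)$ and $U:=\Pi_K(b^2-a)$. Then $a-A=b^2-U$ and $A\circ U=0$. It follows that $A^Ta=\|A\|^2+A^Tb^2$, and so

$$\theta(a,b)=\|a-A\|^2+2A^Tb^2\ge0\qquad(a,b\in\mathbb R^m). \tag{15}$$

By (6) and (15), the zero set of $\theta$ in $\mathbb R^m\times K$ is $\mathcal N$. Since $\|\Pi_K(\cdot)\|^2$ has the gradient $2\Pi_K$, the partial gradients of $\theta$ are

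$$p=2(a-A)=2(b^2-U),\qquad q=4\,b\circ A.$$

They are locally Lipschitzian.

(a) Let $b\in K$. For $\lambda\in K\cap b^\perp$, relation (6) gives $\lambda^Tp=-2\lambda^TU\le0$. Furthermore,

$$p^Tq=8A^Tb^3-8\,b^T(U\circ A)=8A^Tb^3\ge0,$$

$$a^Tp+b^Tq=2\|a-A\|^2+6A^Tb^2\ge2\theta.$$

So (P1)–(P3) hold, and Lemma 4.1 applies.

(b) The function $\theta$ is nonnegative on the whole space, so it vanishes on $\mathcal N$ together with its gradient. As this gradient is locally Lipschitzian, the upper bound follows.

For the lower bound, let $A=\sum_i\alpha_ie_i$ be a spectral decomposition. Given $t>0$, put

$$E:=\sum_{\alpha_i>t}e_i,\qquad A':=\sum_{\alpha_i>t}\alpha_ie_i,\qquad A'':=A-A'.$$

Split $b=b_1+b_{1/2}+b_0$ with respect to $E$, as in Proposition 2.2 (b). Since $E\circ A'=A'$, we have $(A',b_0)\in\mathcal N$. Using $A-tE\in K$, we get

$$\|b-b_0\|^2\le2\|b_1\|^2+\|b_{1/2}\|^2=2\,b^T(E\circ b)=2E^Tb^2\le\tfrac2tA^Tb^2.$$

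Hence, by (15),

$$d(A,b)^2\le\|A''\|^2+\theta/t. \tag{16}$$

We may assume that $\theta>0$. Since $\|A''\|^2\le rt^2$, the choice $t=\theta^{1/3}$ gives

$$d(a,b)\le\|a-A\|+d(A,b)\le\theta^{1/2}+\sqrt{r+1}\,\theta^{1/3}.$$

As $\theta$ is bounded on bounded sets, the lower bound follows.

(c) By (6), no nonzero element of $K$ is orthogonal to $a^*+(b^*)^2$, so this point lies in $\operatorname{int}K$. At $(a^*,b^*)$ we have $A=a^*$. Thus there is a fixed $t>0$ with $A+b^2-2te\in K$ for all $(a,b)$ near $(a^*,b^*)$. Use this $t$ in the construction above. From $A^TA''=\|A''\|^2\le t\operatorname{tr}A''$, we obtain

$$0\le(A+b^2-2te)^TA''\le A^Tb^2-t\operatorname{tr}A''.$$

Therefore $\|A''\|^2\le A^Tb^2\le\theta$. Now (16) yields $d(a,b)\le(1+\sqrt{1+1/t})\,\theta^{1/2}$. □

Part (a) is the conic counterpart of [6, Theorem 3.1], with the same assumptions on $\nabla_xL$. On a nonpolyhedral symmetric cone, Theorem 5.1 (a) shows that the exponent $3$ in part (b) cannot be lowered for any exact merit function which is $O(d^2)$. By part (c), this unavoidable loss does not occur near strictly complementary pairs.
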